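# A short proof and a correction of the optimality conditions for programs with multiobjective generalized Nash equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the multiplier rule of El-Yahyaoui and Lafhim for programs constrained by a multiobjective generalized Nash game, with continuous data and attained lower-level minima. Their boundary qualification forces a vector built from one follower's multiplier into the interior of a normal cone, and scaling this vector gives the optimality conditions. For one follower, this proves their theorem as printed, without calmness theory or subdifferential estimates for value functions. For two or more followers, counterexamples show that the printed theorem is false. In that case we prove a normal cone form under the original hypotheses, and the explicit form, with the missing cross derivatives restored, under a joint Mangasarian–Fromovitz condition. We also show that the original hypotheses can hold only when every follower has a single objective.

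**Keywords:** generalized Nash equilibrium problem, weighted-constraint scalarization, optimal value function, weak basic constraint qualification, optimality conditions.

**AMS Subject classification:** 90C26, 90C30, 90C31, 90C46.

## 1. Introduction

A hierarchical program can be written on one level by requiring that no follower's cost exceed its optimal value. Ye and Zhu [10] showed that the usual constraint qualifications fail for this reformulation. Dempe and Zemkoho [2] used instead the weak basic constraint qualification, which involves only the boundary of a normal cone and comes from the calmness criterion of Henrion, Jourani and Outrata [5].

El-Yahyaoui and Lafhim [3] applied this approach to $N$ followers playing a multiobjective generalized Nash game. Their main result, [3, Theorem 3], is a multiplier rule. Its proof combines an intersection rule for normal cones, the calmness-based estimates of [2, 5], the Lipschitz theorem of [7], the value function estimate of [8], convexification and Carathéodory's theorem.

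The first aim of this paper is to replace that chain by two observations. A feasible point minimizes each follower's optimality gap, so Fermat's rule produces a normal vector to the underlying constraint set. The qualification excludes this vector from the boundary of the normal cone, so a large multiple of it absorbs the gradient of any objective. The proof needs only three textbook calculus rules and a Lipschitz lemma, which we prove.

These ingredients have precedents. The first observation is the mechanism behind [10, Proposition 3.2]. The closest work to the second is that of Dempe, Dinh, Dutta and Pandit [1, Section 3.2]. In a convex setting they remark that the weak qualification places the subgradients of a gap function in the interior of the negative normal cone, but they then derive multipliers from [2, Lemma 3.3] and Carathéodory's theorem. The Lipschitz lemma is classical [4, 7]. Our contribution is to read all the multipliers off one interior normal, so that the subdifferential of the value function never has to be estimated.

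The second aim is to determine when the printed theorem holds. It cannot be proved in full, because it is false in the last of the following cases.

| Case | Status of [3, Theorem 3] as printed |
|---|---|
| $N=1$ | True, at every feasible point satisfying its hypotheses (Theorem 1) |
| Some follower has several objectives | Vacuously true, as the hypotheses cannot hold (Remark 1) |
| $N\ge2$, one objective per follower | False (Examples 2 and 3); corrected in Theorem 1 |

Section 2 collects the tools, and Section 3 recalls the scalarized problem. Section 4 contains the theorem, its proof and the examples.

## 2. Preliminaries

We write $N_C$, $\partial$ and $D^*$ for the limiting normal cone, subdifferential and coderivative [6, 9]. The symbol bd denotes the topological boundary, as in [5].

A vector $\lambda$ is *admissible* for a system $c\le0$ at a feasible point $\bar z$ if $\lambda\ge0$ and $\langle\lambda,c(\bar z)\rangle=0$. The system satisfies the Mangasarian–Fromovitz condition (MFCQ) *in a block of variables $u$* if $\lambda=0$ is the only admissible vector with $\nabla_u\langle\lambda,c\rangle(\bar z)=0$. This implies MFCQ in all the variables.

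We use the following rules, where the function $\psi$ and the mapping $\Upsilon$ are Lipschitz near $\bar z$.

- **(F1)** If $\bar z$ minimizes $\psi$ on a locally closed set $C$, then $0\in\partial\psi(\bar z)+N_C(\bar z)$ [9, Theorem 8.15].
- **(F2)** If $C=\{c\le0\}$, where $c$ is strictly differentiable and satisfies MFCQ at $\bar z\in C$, then every element of $N_C(\bar z)$ equals $\nabla\langle\lambda,c\rangle(\bar z)$ for an admissible $\lambda$ ([9, Theorem 6.14], [6, Theorem 3.8]).
- **(F3)** We have $D^*\Upsilon(\bar z)(\sigma)=\partial\langle\sigma,\Upsilon\rangle(\bar z)$. If $\theta$ is strictly differentiable at $\bar z$, then $\partial(\psi+\theta)(\bar z)=\partial\psi(\bar z)+\nabla\theta(\bar z)$ [6, Theorem 1.90 and Proposition 1.107].

A set-valued mapping $\Psi$ is *inner semicompact* at $\bar p$ if, whenever $p_j\to\bar p$ and $\Psi(p_j)\ne\emptyset$, some choice $u_j\in\Psi(p_j)$ has a convergent subsequence.

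**Lemma 1.** *Let $f$ and $c$ be continuous. Let*
$$\varphi(p)=\min_u\{f(p,u):c(p,u)\le0\}$$
*be attained whenever the problem is feasible, with solution set $\Psi(p)$. Suppose that $\Psi(\bar p)\neq\emptyset$ and that $\Psi$ is inner semicompact at $\bar p$. Suppose also that at each $(\bar p,u)$ with $u\in\Psi(\bar p)$, the data are strictly differentiable and MFCQ holds in $u$. Then $\varphi$ is Lipschitz near $\bar p$.*

*Proof.* Let $u\in\Psi(\bar p)$. By MFCQ and Gordan's alternative, some vector $e$ satisfies
$$\langle\nabla_uc_i(\bar p,u),e\rangle\le-\|\nabla_pc_i(\bar p,u)\|-1\quad\text{for all active } i.$$
Take feasible pairs $(p_j,u_j)\to(\bar p,u)$ and any $p_j'\to\bar p$, and put $\tau_j=\|p_j'-p_j\|$. For active $i$ and large $j$, strict differentiability gives
$$c_i(p_j',u_j+\tau_je)\le c_i(p_j,u_j)-\tau_j+o(\tau_j)\le0.$$
The inactive constraints stay negative. Hence $u_j+\tau_je$ is feasible for $p_j'$, and
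$$\varphi(p_j')\le f(p_j,u_j)+O(\tau_j).\tag{2.1}$$
The constant choice $(p_j,u_j)=(\bar p,u)$ shows that $\Psi$ has nonempty values near $\bar p$ and that $\limsup_{p\to\bar p}\varphi(p)\le\varphi(\bar p)$.

If $\varphi$ is not Lipschitz near $\bar p$, there are $p_j,p_j'\to\bar p$ with $\varphi(p_j')-\varphi(p_j)>j\|p_j'-p_j\|$. Along a subsequence, some $u_j\in\Psi(p_j)$ converge to a point $u$. By continuity, $c(\bar p,u)\le0$ and $f(\bar p,u)=\lim\varphi(p_j)\le\varphi(\bar p)$. Thus $u\in\Psi(\bar p)$, and (2.1) gives a contradiction. $\square$

## 3. The weighted-constraint scalarization

The leader chooses $x\in\mathbb R^n$ subject to $G(x)\le0$ and has objective $F(x,y)$, where $y=(y^1,\dots,y^N)$. Follower $v$ controls $y^v$, with objectives $f^v=(f^v_1,\dots,f^v_{s_v})$ and constraints $g^v(x,y)\le0$. The rivals' variables are denoted by $y^{-v}$.

Introduce weights $w^v\in\mathbb R^{s_v}$, and let $\mathbb W$ be the product of the corresponding unit simplices. We regard all functions as functions of $z=(x,y,w)$. Put
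$$t=\max_v s_v,\qquad h^v_{k,r}=w^v_rf^v_r-w^v_kf^v_k,\qquad h^v_k=(h^v_{k,r})_{r\ne k}.$$
The $k$th scalarized problem of follower $v$, with parameter $(x,y^{-v},w^v)$, is
$$\min_{y^v}\ f^v_k\quad\text{s.t.}\quad g^v\le0,\quad h^v_k\le0.\tag{$P^v_k$}$$
Let $\varphi^v_k$ be its value and $\Psi^v_k$ its solution set, and let $\psi^v_k=f^v_k-\varphi^v_k$ be the optimality gap.

We make explicit three conventions used in [3]. The followers' data are continuous, these minima are attained when the problems are feasible, and differentiability is joint in $(x,y)$.

Let $\Upsilon_k$ list the functions $\psi^v_k$ and $h^v_k$ for all $v$ with $s_v\ge k$, and set
$$\Xi=\{z:G\le0,\ g^1\le0,\dots,g^N\le0,\ w\in\mathbb W\},\qquad\Omega_k=\{z\in\Xi:\Upsilon_k(z)\le0\}.$$
The single-level problem [3, (4.5)] is
$$\min\ F\quad\text{s.t.}\quad z\in\Omega_1\cap\dots\cap\Omega_t.\tag{3.1}$$

Fix a feasible point $\bar z$ and write $\bar\Psi^v_k=\Psi^v_k(\bar x,\bar y^{-v},\bar w^v)$. Feasibility gives $\bar y^v\in\bar\Psi^v_k$. Since $h^v_{k,r}=-h^v_{r,k}$, it also gives $\Upsilon_k(\bar z)=0$. Gradients are taken at $\bar z$ unless another point is indicated.

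## 4. Necessary optimality conditions

### 4.1. The hypotheses and the multiplier system

The regularity conditions of [3] are as follows.

- $(\mathcal R_1)$ The set $\Xi$ is regular and semismooth at $\bar z$, and $D^*\Upsilon_k(\bar z)(\sigma)\cap(-\operatorname{bd}N_\Xi(\bar z))=\emptyset$ for all $k$ and all nonzero $\sigma\ge0$.
- $(\mathcal R_2)$ If $z_k^*\in N_{\Omega_k}(\bar z)$ and $z_1^*+\dots+z_t^*=0$, then every $z_k^*$ is zero.
- $(\mathcal R_3)$ The system $G\le0$ satisfies MFCQ at $\bar x$.
- $(\mathcal R_4)$ Each system $g^v\le0$ satisfies MFCQ in $y^v$ at $\bar z$.

The hypotheses of [3, Theorem 3] are, for all $v$ and $k$:

- $(\mathcal T_1)$ The mappings $f^v$ and $g^v$ are strictly differentiable at $(\bar x,u,\bar y^{-v})$ for every $u\in\bigcap_r\bar\Psi^v_r$.
- $(\mathcal T_2)$ The mappings $F$ and $G$ are strictly differentiable at $\bar z$.
- $(\mathcal T_3)$ The mapping $\Psi^v_k$ is inner semicompact at $(\bar x,\bar y^{-v},\bar w^v)$. For this parameter, $(P^v_k)$ satisfies MFCQ in $y^v$ at every $u\in\bigcap_r\bar\Psi^v_r$.
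- $(\mathcal T_4)$ Conditions $(\mathcal R_1)$–$(\mathcal R_4)$ hold.

**Remark 1.** Every $\Omega_k$ lies in the hyperplane $\sum_rw^1_r=1$. If $\zeta\neq0$ is normal to this hyperplane, then $\pm\zeta\in N_{\Omega_k}(\bar z)$ for all $k$. When $t\ge2$, taking $z_1^*=\zeta$, $z_2^*=-\zeta$ and all other $z_k^*=0$ violates $(\mathcal R_2)$. Hence $(\mathcal T_4)$ forces $t=1$.

In particular, under $(\mathcal T_4)$ the requirements in $(\mathcal T_1)$ and $(\mathcal T_3)$ hold on the whole of each $\bar\Psi^v_k$, which is how they are used in [3]. Our proof uses only this consequence and is written for arbitrary $s_v$.

To state the conclusion, define
$$L^v_k(z,\lambda,\gamma)=f^v_k(z)+\langle\lambda,g^v(z)\rangle+\langle\gamma,h^v_k(z)\rangle.$$
Let $A^v_k$ be the set of gradients $\nabla_zL^v_k(z,\lambda,\gamma)$ such that

- $z$ is obtained from $\bar z$ by replacing $\bar y^v$ with a point of $\bar\Psi^v_k$, and
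- $(\lambda,\gamma)$ is admissible at $z$ and $\nabla_{y^v}L^v_k(z,\lambda,\gamma)=0$.

A *multiplier family* consists of vectors $\alpha$ and $\beta^v$ admissible for $G$ and $g^v$ at $\bar z$, numbers $\sigma^v_k,\sigma^v_{k,r}\ge0$, and convex combinations $a^v_k$ of $n+1$ elements of $A^v_k$. Put
$$B^v=\sum_{k=1}^{s_v}\Big(\sigma^v_k(\nabla f^v_k-a^v_k)+\sum_{r\ne k}\sigma^v_{k,r}\nabla h^v_{k,r}\Big),\qquad E^v=B^v+\nabla\langle\beta^v,g^v\rangle.$$
With subscripts denoting components, [3, Theorem 3] asserts that at a local solution of (3.1) some multiplier family satisfies
$$0=\nabla_xF+\nabla_x\langle\alpha,G\rangle+\sum_vE^v_x,\tag{4.1}$$
$$0=\nabla_{y^v}F+E^v_{y^v},\qquad v=1,\dots,N.\tag{4.2}$$

Here (4.2) is the printed $y$-equation, read block by block. The other printed equations are built into the definitions, with two exceptions. Complementarity for $\sigma^v_{k,r}$ is automatic because $h^v_{k,r}(\bar z)=0$. One further line involves multipliers $\gamma^v_{k,r}$ that occur nowhere else in the statement and may be taken to be zero.

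Equation (4.2) omits the derivatives of each follower's data with respect to the rivals' variables. Restoring them gives
$$0=\nabla_yF+\sum_vE^v_y.\tag{4.3}$$
Also, just before its formula (4.8), the proof in [3] infers from $(\mathcal R_3)$ and $(\mathcal R_4)$ the condition

- $(\mathcal Q)$ The joint system $G\le0,\ g^1\le0,\dots,g^N\le0$ satisfies MFCQ in $(x,y)$ at $(\bar x,\bar y)$.

This inference is valid for $N=1$, but not for $N\ge2$.

### 4.2. The multiplier rule

**Theorem 1.** *Let $\bar z$ be a feasible point of (3.1), for instance a local solution, at which $(\mathcal T_1)$–$(\mathcal T_4)$ hold.*

*(a) There are $\sigma^v_k,\sigma^v_{k,r}\ge0$ and $a^v_k\in A^v_k$ such that*
$$0\in\nabla F+\sum_vB^v+N_\Xi(\bar z).$$

*(b) If $(\mathcal Q)$ holds, some multiplier family satisfies (4.1) and (4.3).*

*(c) If $N=1$, then without further assumptions some multiplier family satisfies (4.1) and (4.2).*

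*In all three parts, each $a^v_k$ can be taken to be a single element of $A^v_k$, generated at $\bar z$ itself.*

*Proof.* (a) By Remark 1 and Lemma 1, all the functions $\psi^v_k$, and hence $\Upsilon_1$, are Lipschitz near $\bar z$.

Fix $v$ and $k$. By the definition of $\varphi^v_k$, the gap $\psi^v_k$ is nonnegative on $\{z:g^v\le0,\ h^v_k\le0\}$, and it vanishes at $\bar z$. So (F1), (F2) and $(\mathcal T_3)$ give an admissible pair $(\lambda,\gamma)$ with
$$0\in\partial\psi^v_k(\bar z)+\nabla\langle\lambda,g^v\rangle+\nabla\langle\gamma,h^v_k\rangle.\tag{4.4}$$
Put $a^v_k=\nabla_zL^v_k(\bar z,\lambda,\gamma)$. By (F3), inclusion (4.4) says that $-a^v_k\in\partial(-\varphi^v_k)(\bar z)$. Since $\varphi^v_k$ does not depend on $y^v$, the $y^v$-component of $a^v_k$ is zero. Thus $a^v_k\in A^v_k$.

Now take the pair $(\lambda,\gamma)$ obtained for $v=k=1$, and let $\eta=\nabla\langle\lambda,g^1\rangle$. The function $\langle\lambda,g^1\rangle$ attains its maximum over $\Xi$ at $\bar z$, so $\eta\in N_\Xi(\bar z)$ by (F1). On the other hand, (4.4) and (F3) give
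$$-\eta\in\partial\big(\psi^1_1+\langle\gamma,h^1_1\rangle\big)(\bar z)=D^*\Upsilon_1(\bar z)(1,\gamma,0,\dots,0).$$
By $(\mathcal R_1)$, the vector $\eta$ is not on the boundary of $N_\Xi(\bar z)$. Therefore
$$\eta\in\operatorname{int}N_\Xi(\bar z).\tag{4.5}$$
For large $M>0$ we then have $\eta-M^{-1}\nabla F\in N_\Xi(\bar z)$. As $N_\Xi(\bar z)$ is a cone,
$$0\in\nabla F-M\eta+N_\Xi(\bar z).$$
Since $-\eta=\nabla f^1_1-a^1_1+\nabla\langle\gamma,h^1_1\rangle$, this is (a) with $\sigma^1_1=M$, $\sigma^1_{1,r}=M\gamma_r$, and all other $\sigma^v_k,\sigma^v_{k,r}$ equal to zero.

(b) The set $\Xi$ is the product of the set defined by the system in $(\mathcal Q)$ with $\mathbb W$. By (F2), the $(x,y)$-component of the normal vector in (a) equals $\nabla_{x,y}\big(\langle\alpha,G\rangle+\sum_v\langle\beta^v,g^v\rangle\big)$ for some admissible $\alpha$ and $\beta^v$. This gives (4.1) and (4.3).

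(c) Suppose that $\nabla\big(\langle\alpha,G\rangle+\langle\beta,g^1\rangle\big)=0$ with $\alpha$ and $\beta$ admissible. The $y$-component and $(\mathcal R_4)$ give $\beta=0$, and then $(\mathcal R_3)$ gives $\alpha=0$. So $(\mathcal Q)$ holds and (b) applies. For $N=1$, equations (4.2) and (4.3) coincide. $\square$

**Remark 2.** The proof uses neither the optimality of $\bar z$ nor the regularity or semismoothness of $\Xi$. Condition $(\mathcal R_2)$ can also be dropped if $(\mathcal T_1)$ and $(\mathcal T_3)$ are imposed on each $\bar\Psi^v_k$. This does not admit multiobjective followers, however. The $w$-component of $\eta$ is zero, so (4.5) gives $0\in\operatorname{int}N_{\mathbb W}(\bar w)$. Hence $\mathbb W$ is a single point, and again $t=1$.

### 4.3. Examples

In the following examples, $x$ and all $y^v$ are scalars, $t=1$, $(\bar x,\bar y)=0$ and $\bar w=(1,\dots,1)$. The data are smooth, the followers' objectives are positive on their feasible sets, and $(\mathcal R_2)$ is trivial.

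Near $\bar z$, the set $\Xi$ coincides with $K\times\{\bar w\}$ for a polyhedral convex cone $K$. It is therefore regular and semismooth, with $N_\Xi(\bar z)=K^\circ\times\mathbb R^N$, where $K^\circ$ is the polar cone. The gaps $\psi^v$ are smooth near $\bar z$. Consequently $(\mathcal R_1)$ holds as soon as each linear form $\nabla_{x,y}\psi^v$ is positive on $K\setminus\{0\}$.

We use the function $\chi(s)=1+s(1-s)^2$. Its minimum on $[0,\infty)$ is $1$, attained exactly at $0$ and $1$, and $\chi'(0)=1$.

**Example 1** (the hypotheses can hold for $N=1$)**.** Let
$$G=x-1,\qquad f^1=\chi(y),\qquad g^1=(x-y,\,-x-y).$$
For $x$ near $0$, the point $y=1$ solves the follower's problem. So $\Psi^1$ is inner semicompact and $\varphi^1=1$ locally. MFCQ in $y$ holds at both points of $\bar\Psi^1=\{0,1\}$, and $G$ is inactive. Finally, $K=\{y\ge|x|\}$ and $\nabla_{x,y}\psi^1=(0,1)$. Thus $(\mathcal T_1)$–$(\mathcal T_4)$ hold for every smooth $F$.

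**Example 2** (condition $(\mathcal Q)$ cannot be omitted)**.** For any $N\ge2$, let $F=x$, $G=x-1$, $f^v=\exp(y^v)$ and
$$g^1=y^2-y^1+x^2+\sum_{v\ge2}(y^v)^2,\qquad g^v=y^1-y^v\quad(v\ge2).$$
Each follower has a unique solution, which depends smoothly on the parameters. Moreover, $\nabla_{y^v}g^v=-1$ and $G$ is inactive. Since $g^1+g^2=x^2+\sum_{v\ge2}(y^v)^2$, we have $\Xi=\{\bar z\}$ and $K=\{0\}$. So $\bar z$ solves (3.1) and $(\mathcal T_1)$–$(\mathcal T_4)$ hold.

However, $\alpha=0$, and all $x$-derivatives of the followers' data vanish at $x=0$. Equation (4.1) therefore reads $0=1$. The printed theorem fails for every $N\ge2$, however its $y$-equation is interpreted.

**Example 3** (the cross derivatives are needed even under $(\mathcal Q)$)**.** Let $N=2$, $F=-x$, $G=-x$ and
$$f^1=\chi(y^1),\qquad g^1=(-y^1,\ y^2-2y^1),$$
$$f^2=\chi(y^2-x),\qquad g^2=(x-y^2,\ x+y^1-y^2).$$
For parameters near the reference ones, $y^1=1$ and $y^2=1+x$ solve the respective problems. So both solution mappings are inner semicompact, and $\varphi^1=\varphi^2=1$ locally. MFCQ in $y^v$ holds at both points of $\bar\Psi^v=\{0,1\}$. The direction $(1,3,5)$ strictly decreases every constraint, so $(\mathcal Q)$ and $(\mathcal R_3)$ hold. Here
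$$K=\{(x,y^1,y^2):x\ge0,\ x+y^1\le y^2\le2y^1\}.$$
The forms $\nabla_{x,y}\psi^1$ and $\nabla_{x,y}\psi^2$ are $y^1$ and $y^2-x$, and $y^2-x\ge y^1>0$ on $K\setminus\{0\}$. Thus $(\mathcal T_1)$–$(\mathcal T_4)$ hold. Near $\bar z$ in $\Xi$, the constraint $\psi^1\le0$ forces $y^1=0$. Hence $\bar z$ is an isolated feasible point, and so a local solution.

The first follower's data do not involve $x$, so $E^1_x=0$. The second follower's data involve $x$ and $y^2$ only through $y^2-x$, so $E^2_x=-E^2_{y^2}$. If (4.2) held, we would have $E^2_{y^2}=0$, and (4.1) would read $0=-1-\alpha$. This contradicts $\alpha\ge0$.

## 5. Conclusions

For one follower, the multiplier rule of [3] follows from Fermat's rule for the optimality gap and the scaling of an interior normal. For several followers the printed rule is false. The same argument proves its normal cone form under the original hypotheses, and its explicit form once joint MFCQ is assumed and the cross derivatives are restored. Neither correction can be dropped.

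The proof also shows how restrictive the hypotheses are. They exclude multiobjective followers, and they yield the conclusions of Theorem 1 for every smooth leader objective. Conditions that distinguish between objectives will therefore need a different qualification.
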